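# A short proof that symmetric capacity is below two

Claude

*Autonomous unpublished manuscript*

**An explicit antisymmetric certificate for $\alpha_-\le 2-10^{-4}$**

## Abstract

Consider strict storage of independent unbiased binary patterns by real symmetric zero-diagonal weights with free biases. We prove that the storage probability tends to zero at every load at least $2-10^{-4}$. This contains the bound $\alpha_-\le 2-10^{-29}$ of [1]. From the first $3n/2$ memories we build an explicit antisymmetric matrix, and symmetry of the weights forces some neuron to obey one extra linear inequality. That inequality removes a positive fraction of the statistical dimension of the neuron's feasible cone. The remaining memories are independent of the reduced cone and eliminate it. The proof uses only textbook probability and convexity.

## Contents

1. Result, certificate, and reading guide

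**Part I. The row estimate and the explicit upper bound**

2. The size of one row of the certificate
3. Planting the tight constraints
4. Correlation with a projected Gaussian vector
5. The dimension deficit and the final comparison

**Part II. A self-contained estimate for sign half-spaces**

6. One constraint removes half a dimension
7. Eliminating a cone

**Part III. Scope and sources**

8. What has been removed, and what remains open
9. Earlier work and attribution

## 1 Result, certificate, and reading guide

We prove

$$\boxed{\alpha_-\le 2-10^{-4}.}$$

The main theorem of [1] bounds the limiting storage probability by $10^{-3}$ at load $2-10^{-29}$. The theorem below has a smaller load and limiting probability zero.

**Proof status.** No lemma of [1] and no Gaussian comparison or universality theorem is used. The standard inequalities that we need are recorded in Section 1.3 or where they are applied. The further target $\alpha_-\le1.9$ proposed in [1] is not proved here.

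### 1.1 The storage problem

Let $s^1,\dots,s^m$ be independent and uniform on $\{-1,1\}^n$. These memories can be *strictly stored* if some real symmetric matrix $J$ with zero diagonal and some $h\in\mathbb R^n$ satisfy

$$s_i^\mu\Big(\sum_{j\ne i}J_{ij}s_j^\mu+h_i\Big)>0\qquad\text{for all } i\le n,\ \mu\le m. \tag{1}$$

The capacity $\alpha_-$ is the supremum of the loads $\alpha$ for which this has probability tending to one when $m=\lfloor\alpha n\rfloor$.

**Theorem 1.1.** *If $m\ge\lfloor(2-10^{-4})n\rfloor$, the probability of strict storage is $O(n^{-k})$ for every fixed $k$. In particular, $\alpha_-\le2-10^{-4}$.*

### 1.2 An explicit antisymmetric certificate

Put $p=\lfloor 3n/2\rfloor$, $M_0=\{1,\dots,n\}$ and $M_1=\{n+1,\dots,p\}$. The first block of memories defines a Hebbian matrix $H$, with rows $H_j$, and its centered squared fields $\sigma_j$:

$$H_{jk}=\frac1n\sum_{\nu\in M_0}s_j^\nu s_k^\nu\quad(j\ne k),\qquad H_{jj}=0,\qquad \sigma_j(s)=\langle H_j,s\rangle^2-\|H_j\|^2 .$$

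The second block defines the antisymmetric matrix

$$A_{ij}=\sum_{\mu\in M_1}\big(\sigma_i(s^\mu)-\sigma_j(s^\mu)\big)\,s_i^\mu s_j^\mu .$$

For a fixed neuron $i$, define $b_\mu\in\{-1,1\}^n$ by $b_{\mu j}=s_i^\mu s_j^\mu$ for $j\neq i$ and $b_{\mu i}=s_i^\mu$. We suppress the dependence on $i$. The map $s^\mu\mapsto b_\mu$ is a bijection of the cube, so the $b_\mu$ are independent and uniform.

Let $\theta_i$ be row $i$ of $J$, with $h_i$ placed in the diagonal position. Then (1) says $\langle b_\mu,\theta_i\rangle>0$. Since $A$ is antisymmetric and $J$ is symmetric,

$$\sum_i\langle A_i,\theta_i\rangle=0. \tag{2}$$

Every solution of (1) therefore has a neuron $i$ for which $\theta_i$ lies in the second of the cones

$$C_i=\{v:\langle b_\mu,v\rangle\ge0\text{ for all }\mu\le p\},\qquad K_i=\{v\in C_i:\langle A_i,v\rangle\le0\}.$$

Both cones depend only on the first $p$ memories.

### 1.3 Why the proof works

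Let $\Pi_C$ be the nearest-point projection onto a closed convex cone $C\subseteq\mathbb R^n$, and let $g$ be a standard Gaussian vector. The *statistical dimension* of $C$ is

$$\delta(C)=\mathbb E_g\|\Pi_Cg\|^2 .$$

Part II shows that slightly more than $2\delta(C)$ fresh sign constraints reduce a polyhedral cone $C$ to $\{0\}$. The cone $C_i$ has statistical dimension about $n/4$. This alone gives only the classical bound $3n/2+2(n/4)=2n$.

The gain comes from the vector $w=\Pi_{C_i}g$. It is correlated with $H_i$, so it tends to have a large margin on memories for which $\sigma_i$ is large. The $\sigma_i$ terms in $A_i$ detect this, while the $\sigma_j$ terms contribute almost nothing to $\langle A_i,w\rangle$. The cosine of the angle between $w$ and $A_i$ is thus bounded below. Consequently the single inequality defining $K_i$ removes a number of dimensions proportional to $n$.

**Notation.** Write $t_-=\max\{-t,0\}$ and $\operatorname{sgn}0=1$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. We write $X\prec Y$ if, for every fixed $\epsilon>0$, $|X|\le n^\epsilon Y$ w.o.p. All estimates are uniform in neuron and memory indices, so they survive union bounds over those indices. Terms written $o(1)$ are bounded by deterministic null sequences.

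**Standard probability facts.**

- **(F1)** A polynomial $F$ of degree at most $d$ in independent uniform signs satisfies $\|F\|_{L^k}\le(k-1)^{d/2}\|F\|_{L^2}$ for $k\ge2$ [2, Chapter 9]. For bounded $d$ this gives $F\prec\|F\|_{L^2}$.
- **(F2)** A sum of $O(n)$ independent centered variables, whose moments of each order are uniformly bounded, is $\prec\sqrt n$. This follows by expanding an even moment.
- **(F3)** Let $x$ be uniform on the cube. Suppose $u,v\in\mathbb R^n$ have Euclidean norms $1+o(1)$, maximum norms $o(1)$, and inner product tending to $\rho\in(-1,1)$. Then $\mathbb Ef(\langle u,x\rangle,\langle v,x\rangle)\to\mathbb Ef(G,G')$ for every almost everywhere continuous $f$ of polynomial growth, where $G,G'$ are standard jointly Gaussian with correlation $\rho$. The same holds for a single vector. This is Lindeberg's central limit theorem together with (F1). It holds along every such sequence, and hence uniformly.

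**A projection inequality.** The point $w=\Pi_Cz$ is characterized by

$$w\in C,\qquad\langle z-w,w\rangle=0,\qquad\langle z-w,v\rangle\le0\quad(v\in C). \tag{3}$$

Put $C[b]=\{v\in C:\langle b,v\rangle\ge0\}$. For every $t\ge0$,

$$\|\Pi_{C[b]}z\|\le\|\Pi_C(z+tb)\|\le\|\Pi_Cz+tb\|. \tag{4}$$

Indeed, for $v=\Pi_{C[b]}z$ and $v'=\Pi_C(z+tb)$, (3) gives

$$\|v\|^2=\langle z,v\rangle\le\langle z+tb,v\rangle\le\langle v',v\rangle,\qquad \|v'\|^2=\langle z+tb,v'\rangle\le\langle\Pi_Cz+tb,v'\rangle .$$

Now apply Cauchy–Schwarz.

# Part I. The row estimate and the explicit upper bound

The neuron $i$ is fixed until the proof of Theorem 1.1.

## 2 The size of one row of the certificate

Call $H$ *regular* if $|H_{jk}|\le n^{-1/3}$ and $\big|\|H_j\|^2-1\big|\le n^{-1/3}$ for all $j,k$. The off-diagonal entries in one row of $\sqrt nH$ are independent normalized sums of signs. By (F1) and (F2), $H$ is regular w.o.p.

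For $j\ne i$, let $\widetilde H_j$ be $H_j$ with its $i$th entry set to zero, and put $\tau_j(x)=\langle\widetilde H_j,x\rangle^2-\|\widetilde H_j\|^2$. Define two odd maps from the cube to $\mathbb R^n$:

$$q(x)_j=\tau_j(x)x_j\quad(j\ne i),\qquad q(x)_i=0,\qquad a(x)=\sigma_i(x)x-q(x).$$

For fixed regular $H$, fixed $v\in\mathbb R^n$ and uniform $x$, we have

$$\mathbb E\langle v,q(x)\rangle^2+\mathbb E\langle v,a(x)\rangle^2=O(\|v\|^2),\qquad \mathbb E\|a(x)\|^2\le(8+o(1))n. \tag{5}$$

To see this, write $\langle v,q(x)\rangle=\sum v_j\widetilde H_{jk}\widetilde H_{jl}\,x_jx_kx_l$, summed over distinct $j,k,l$ different from $i$. Each monomial occurs at most six times, so the second moment is at most $6\sum_{j\ne i}v_j^2\|\widetilde H_j\|^4$. The term $\sigma_i(x)\langle v,x\rangle$ is bounded by Cauchy–Schwarz and (F1). Finally, $\mathbb E\sigma_i^2\le2\|H_i\|^4$ and $\mathbb E\tau_j^2\le2\|\widetilde H_j\|^4$, so each coordinate of $a(x)$ has second moment at most $8+o(1)$.

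**Lemma 2.1 (Row bounds).** *We have $\|A_i\|\le(2+o(1))n$ w.o.p., and*

$$\Big\|A_i-\sum_{\mu\in M_1}a(b_\mu)\Big\|\prec n^{2/3},\qquad \max_{M\subseteq M_1}\Big\|\sum_{\mu\in M}q(b_\mu)\Big\|\prec n^{5/4}. \tag{6}$$

*Proof.* Condition on the memories in $M_0$, with $H$ regular. We have $\sigma_i(s^\mu)=\sigma_i(b_\mu)$. For $j\ne i$, expanding the square gives

$$\sigma_j(s^\mu)=\tau_j(b_\mu)+2H_{ij}\langle\widetilde H_j,b_\mu\rangle .$$

Thus coordinate $j\ne i$ of $A_i-\sum_\mu a(b_\mu)$ equals $-2H_{ij}\sum_\mu\langle\widetilde H_j,b_\mu\rangle b_{\mu j}$. The summands are centered because $\widetilde H_{jj}=0$, so this coordinate is $\prec n^{1/6}$ by (F2). Coordinate $i$ equals $-\sum_\mu\sigma_i(b_\mu)b_{\mu i}\prec\sqrt n$. This proves the first part of (6).

Next expand $\|\sum_\mu a(b_\mu)\|^2$. By (5), and by (F2) applied to the centered variables $(\|a(b_\mu)\|^2-\mathbb E\|a(b_\mu)\|^2)/n$, the diagonal terms total at most $(4+o(1))n^2$ w.o.p. The terms $\langle a(b_\mu),a(b_\nu)\rangle$ with $\mu<\nu$ are centered and uncorrelated, since $a$ is odd. Each has variance $O(n)$ by (5), so their sum is $\prec n^{3/2}$ by (F1). This gives the bound on $\|A_i\|$.

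Similarly, (5) and (F1) give $\|q(b_\mu)\|^2\prec n$ and $\langle q(b_\mu),q(b_\nu)\rangle\prec\sqrt n$ for $\mu\ne\nu$. Hence $\sum_{\mu,\nu\in M_1}|\langle q(b_\mu),q(b_\nu)\rangle|\prec n^{5/2}$, which proves the second part of (6). □

## 3 Planting the tight constraints

We need the joint law of $b_1,\dots,b_p$ and $\Pi_{C_i}g$. It becomes explicit if we choose the tight constraints first and the signs of the constraints afterwards.

Independently, take uniform sign vectors $X=(x_1,\dots,x_p)$, a uniform subset $T\subseteq\{1,\dots,p\}$, and a standard Gaussian vector $g$. Let $w$ be the orthogonal projection of $g$ onto $\{x_\nu:\nu\in T\}^\perp$. Write $w-g=\sum_{\nu\in T}c_\nu x_\nu$, using the coefficients of least norm, and set

$$y_\mu=\begin{cases}\operatorname{sgn}c_\mu,&\mu\in T,\\ \operatorname{sgn}\langle x_\mu,w\rangle,&\mu\notin T,\end{cases}\qquad b_\mu=y_\mu x_\mu .$$

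We call this the *planted model*. In it, $H$, $A_i$ and $C_i$ are the same functions of $b_1,\dots,b_p$ as before. Call $T$ *generic* if no $x_\mu$, $\mu\le p$, lies in the span of $\{x_\nu:\nu\in T\setminus\{\mu\}\}$.

**Lemma 3.1 (Planting).** *In the planted model, $w=\Pi_{C_i}g$. The set $T$ is generic except with exponentially small probability. When it is generic, $b_1,\dots,b_p$ coincide almost surely with a family of independent uniform sign vectors that is independent of $g$.*

*Proof.* By construction $w\in C_i$, $w\perp g-w$, and $g-w=-\sum_{\nu\in T}|c_\nu|b_\nu$. These imply (3).

A $d$-dimensional subspace contains at most $2^d$ sign vectors, because some $d$ coordinates determine the others. Hence $T$ fails to be generic with probability at most $\mathbb P(|T|>0.8n)+p\,2^{-0.2n}$. This is exponentially small, since $|T|$ is binomial with mean at most $0.75n$.

Fix $X$, and fix $g$ outside a null set. Every generic $T$ then equals $\{\mu:\langle x_\mu,w\rangle=0\}$. The signs $y$ determine $C_i$, hence $w$, hence $T$. So $T\mapsto y$ is injective on generic sets, and it extends from them to a bijection $T\mapsto y'$ between all $2^p$ subsets and $\{-1,1\}^p$. Given $(X,g)$, the vector $y'$ is uniform. The vectors $y'_\mu x_\mu$ are the required family. □

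An event concerning $(b_1,\dots,b_p,g)$ therefore holds w.o.p. in the planted model exactly when it does so in the original model with an independent $g$.

## 4 Correlation with a projected Gaussian vector

We first compute the contribution of one memory whose constraint is not tight.

**Lemma 4.1 (One slack memory).** *Let $H$ be regular, and let $u$ be a deterministic unit vector with*

$$\|u\|_\infty=o(1),\qquad\max_{j\ne i}|\langle\widetilde H_j,u\rangle|=o(1),\qquad\langle H_i,u\rangle=\rho+o(1),$$

*where $|\rho|<1$. For uniform $x$ and $Z=\langle x,u\rangle$,*

$$\mathbb E\big[\operatorname{sgn}(Z)\langle a(x),u\rangle\big]=\rho^2\sqrt{2/\pi}+o(1).$$

*Proof.* The integrand is $|Z|\sigma_i(x)-\operatorname{sgn}(Z)\langle q(x),u\rangle$. By (F3), the mean of the first term tends to

$$\mathbb E\big[|G|(G'^2-1)\big]=\rho^2\,\mathbb E\big[|G|(G^2-1)\big]=\rho^2\sqrt{2/\pi}.$$

In the second term, first replace $\operatorname{sgn}$ by $\psi(t)=\tanh(Lt)$, with $L$ fixed. The function $\tau_j$ does not involve $x_j$. Averaging over $x_j$ and applying Taylor's theorem gives

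$$\mathbb E[\psi(Z)x_j\tau_j(x)]=u_j\,\mathbb E[\psi'(Z)\tau_j(x)]+O_L(u_j^2).$$

By (F3) with correlation zero, $\mathbb E[\psi'(Z)\tau_j(x)]\to0$ uniformly in $j\ne i$. Multiplying by $u_j$ and summing shows that $\mathbb E[\psi(Z)\langle q(x),u\rangle]\to0$.

By (5) and Cauchy–Schwarz, restoring $\operatorname{sgn}$ costs $O(\|\operatorname{sgn}Z-\psi(Z)\|_{L^2})$, with a constant independent of $L$. By (F3), this error vanishes when first $n\to\infty$ and then $L\to\infty$. □

**Proposition 4.2 (Positive correlation).** *Let $w=\Pi_{C_i}g$ and $u=w/\|w\|$. With overwhelming probability,*

$$\|w\|^2=\Big(\frac14+o(1)\Big)n,\qquad\langle A_i,u\rangle=\Big(\frac1{\sqrt{32\pi^3}}+o(1)\Big)n .$$

*Proof.* Work in the planted model. With overwhelming probability, $T$ is generic and contains a fraction $1/2+o(1)$ of each of $M_0$ and $M_1$. Given such $(X,T)$, the vector $w$ is standard Gaussian in a subspace of dimension $n-|T|=(1/4+o(1))n$. This gives the estimate for $\|w\|^2$.

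*Vectors that are nearly orthogonal to $u$.* Given $(X,T)$, the Gaussian vectors $w$ and $g-w$ are independent. If $v$ is a function of $(X,T,g-w)$, then $\langle v,w\rangle$ is conditionally a centered Gaussian of variance at most $\|v\|^2$. Therefore

$$\langle v,u\rangle\prec n^{-1/2}\|v\|. \tag{7}$$

For distinct $j,k\ne i$,

$$H_{jk}=\frac1n\sum_{\nu\in M_0}b_{\nu j}b_{\nu k}=\frac1n\sum_{\nu\in M_0}x_{\nu j}x_{\nu k}.$$

So the vectors $\widetilde H_j$ and the map $q$ depend only on $X$. Applying (7) to the coordinate vectors and to the $\widetilde H_j$ gives

$$\|u\|_\infty\prec n^{-1/2},\qquad\max_{j\ne i}|\langle\widetilde H_j,u\rangle|\prec n^{-1/2}. \tag{8}$$

*Tight memories in $M_1$.* For $\mu\in T$ we have $\langle b_\mu,u\rangle=0$, and $y_\mu$ is a function of $(X,T,g-w)$. Hence (7) and (6) yield

$$\sum_{\mu\in M_1\cap T}\langle a(b_\mu),u\rangle=-\Big\langle\sum_{\mu\in M_1\cap T}q(b_\mu),\,u\Big\rangle\prec n^{3/4}. \tag{9}$$

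*The Hebbian overlap.* The vector $H_i$ agrees with $n^{-1}\sum_{\nu\in M_0}b_\nu$ except in coordinate $i$, where they differ by at most one. Condition on $T$, $g$ and $(x_\nu)_{\nu\in T}$. This fixes $u$ and leaves the other $x_\nu$ independent and uniform. By (8), (F2) and (F3), w.o.p.

$$\langle H_i,u\rangle=\frac1n\sum_{\nu\in M_0\setminus T}|\langle x_\nu,u\rangle|+O(|u_i|)=\frac1{\sqrt{2\pi}}+o(1). \tag{10}$$

*Slack memories in $M_1$.* Condition also on $(x_\nu)_{\nu\in M_0}$, which fixes $H$. By (8) and (10), the hypotheses of Lemma 4.1 hold w.o.p. with $\rho^2=1/(2\pi)$. The variables

$$\langle a(b_\mu),u\rangle=\operatorname{sgn}(\langle x_\mu,u\rangle)\,\langle a(x_\mu),u\rangle,\qquad\mu\in M_1\setminus T,$$

are conditionally independent. They have bounded moments by (5) and (F1), and there are $(1/4+o(1))n$ of them. By Lemma 4.1 and (F2), their sum is w.o.p.

$$\Big(\frac14\cdot\frac1{2\pi}\sqrt{\frac2\pi}+o(1)\Big)n=\Big(\frac1{\sqrt{32\pi^3}}+o(1)\Big)n .$$

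Add (9) and use the first part of (6). Lemma 3.1 carries the conclusion to the original model. □

## 5 The dimension deficit and the final comparison

**Corollary 5.1 (Dimension deficit).** *With overwhelming probability,*

$$\delta(K_i)\le\Big(\frac14-\frac1{16000}\Big)n .$$

*Proof.* We have $K_i=C_i[-A_i]$. Apply (4) with $t=\langle A_i,w\rangle/\|A_i\|^2$, which is positive w.o.p. By Lemma 2.1 and Proposition 4.2,

$$\|\Pi_{K_i}g\|^2\le\|w\|^2\Big(1-\frac{\langle A_i,u\rangle^2}{\|A_i\|^2}\Big)\le\Big(\frac14-\frac1{512\pi^3}+o(1)\Big)n$$

w.o.p., jointly in the memories and $g$.

On the exceptional event $\mathcal B$, use $\|\Pi_{K_i}g\|\le\|g\|$. Cauchy–Schwarz gives $\mathbb E[\|g\|^2\mathbf 1_{\mathcal B}]=O(n^{-k})$ for every $k$. By Markov's inequality, $\mathbb E_g[\|g\|^2\mathbf 1_{\mathcal B}]\le1$ w.o.p. in the memories. Average over $g$ and note that $512\pi^3<15900$. □

The other ingredient is proved in Part II.

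**Proposition 5.2 (Sign half-spaces eliminate a cone).** *For each $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $K\subseteq\mathbb R^n$ be a fixed polyhedral cone, and let $b_1,\dots,b_r$ be independent uniform sign vectors with $r\ge2\delta(K)+\varepsilon n$. Then*

$$\mathbb P\big\{\exists\,v\in K\setminus\{0\}:\ \langle b_\mu,v\rangle\ge0\text{ for all }\mu\le r\big\}\le e^{-cn}.$$

*Proof of Theorem 1.1.* With overwhelming probability, Corollary 5.1 holds for all $n$ neurons. Condition on the first $p$ memories, on this event. For large $n$ and every $i$,

$$m-p\ge\Big(\frac12-\frac1{10000}\Big)n-1\ge\Big(\frac12-\frac1{8000}\Big)n+10^{-5}n\ge2\delta(K_i)+10^{-5}n .$$

For each neuron, $b_{p+1},\dots,b_m$ are still independent and uniform. Apply Proposition 5.2 and a union bound. Outside probability $ne^{-cn}$, no $K_i$ contains a nonzero vector satisfying the remaining constraints of neuron $i$. By (2), a solution of (1) would supply such a vector $\theta_i$. □

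# Part II. A self-contained estimate for sign half-spaces

## 6 One constraint removes half a dimension

We recall some elementary facts about a polyhedral cone $C$; see [3, 4]. Write $\delta=\delta(C)$ and $\phi(z)=\|\Pi_Cz\|^2$, so that $\nabla\phi=2\Pi_C$. Let $F(z)$ be the face whose relative interior contains $\Pi_Cz$. Let $P_F$ be the orthogonal projector onto the span of a face $F$, and put $P(z)=P_{F(z)}$.

By (3), $\Pi_Cz=P(z)z$. Moreover, $F(z)=F$ exactly when $P_Fz$ lies in the relative interior of $F$ and $z-P_Fz$ lies in the polar cone of $C$. These finitely many regions are convex, so $P$ is piecewise constant on every line.

The same description shows that the event $\{F(g)=F\}$ is independent of $\|P_Fg\|$. Hence $\mathbb E[\phi(g)\mid F(g)]=\operatorname{tr}P(g)$. The Gaussian Poincaré inequality $\operatorname{Var}\phi(g)\le\mathbb E\|\nabla\phi(g)\|^2$ now gives

$$\mathbb E\operatorname{tr}P(g)=\delta,\qquad\operatorname{Var}\operatorname{tr}P(g)\le\operatorname{Var}\phi(g)\le4\delta. \tag{11}$$

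**Lemma 6.1 (One cut).** *Fix $\gamma\in(0,1)$ and put $L=2/\sqrt\gamma$. For all sufficiently large $n$, every polyhedral cone $C\subseteq\mathbb R^n$ with $\delta(C)\ge\gamma n$ satisfies*

$$\mathbb E_b\min\{\delta(C)-\delta(C[b]),\,L^2\}\ge\tfrac12-\gamma,$$

*where $b$ is a uniform sign vector.*

*Proof.* Take $g$ independent of $b$, and set

$$Z=\frac{\langle b,\Pi_Cg\rangle}{\sqrt\delta},\qquad Q(s)=\frac{b^\top P(g+sb/\sqrt\delta)\,b}{\delta},\qquad\Delta=\phi(g)-\|\Pi_{C[b]}g\|^2\ge0 .$$

The variable $Z$ is symmetric and $\mathbb EZ^2=1$. For large $n$, (11) gives $\mathbb EZ^4\le3\,\mathbb E[\phi(g)^2]/\delta^2\le4$. Apply (4) with $t=Z_-/\sqrt\delta$, followed by Taylor's formula:

$$\Delta\ge\phi(g)-\phi\big(g+Z_-b/\sqrt\delta\big)=2Z_-^2-2\int_0^{Z_-}(Z_--s)Q(s)\,ds .$$

Replacing $Q$ by one would make the right side $Z_-^2$. Consequently

$$\min\{\Delta,L^2\}\ge Z_-^2\mathbf 1_{\{|Z|\le L\}}-2L\int_0^L|Q(s)-1|\,ds. \tag{12}$$

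The first term on the right has mean at least $1/2-2/L^2=(1-\gamma)/2$.

Given $g$, the quadratic form $b^\top P(g)b$ has mean $\operatorname{tr}P(g)$ and variance at most $2\operatorname{tr}P(g)$. By (11), $\mathbb E(Q(0)-1)^2\le6/\delta$.

Given $b$, the law of $g+sb/\sqrt\delta$ has a density with respect to the law of $g$, and the second moment of that density is $e^{s^2n/\delta}$. For $0\le s\le L$, Cauchy–Schwarz therefore gives

$$\mathbb E|Q(s)-1|\le e^{s^2n/(2\delta)}\sqrt{6/\delta}\le e^{L^2/(2\gamma)}\sqrt{6/(\gamma n)} .$$

Thus the integral in (12) has mean $o(1)$, uniformly in $C$. Finally, $\delta(C)-\delta(C[b])=\mathbb E_g\Delta$, and $\min\{\mathbb E_g\Delta,L^2\}\ge\mathbb E_g\min\{\Delta,L^2\}$. □

## 7 Eliminating a cone

*Proof of Proposition 5.2.* Put $\gamma=\varepsilon/10^4$ and take $L$ from Lemma 6.1. We use two disjoint batches of constraints, of sizes

$$r_1=\lceil2\delta(K)+\varepsilon n/2\rceil,\qquad r_2=\lceil\varepsilon n/3\rceil .$$

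For large $n$, we have $r_1\le3n$ and $r_1+r_2\le r$.

*The first batch makes the cone small.* Let $K^{(k)}$ be the cone after $k$ cuts. Define

$$Y_k=\begin{cases}\min\{\delta(K^{(k-1)})-\delta(K^{(k)}),\,L^2\},&\delta(K^{(k-1)})\ge\gamma n,\\ 1/2,&\text{otherwise.}\end{cases}$$

Each $Y_k$ lies in $[0,L^2]$ and has conditional mean at least $1/2-\gamma$ given the earlier cuts. These conditional means sum to at least

$$r_1(1/2-\gamma)\ge\delta(K)+\varepsilon n/5 .$$

If $\delta(K^{(r_1)})\ge\gamma n$, telescoping gives $\sum_{k\le r_1}Y_k\le\delta(K)$. By the Azuma–Hoeffding inequality, this has probability at most $\exp\{-2(\varepsilon n/5)^2/(3nL^4)\}$.

*The second batch removes what is left.* Condition on the first batch. Suppose that $C=K^{(r_1)}$ is nonzero and that $\delta(C)<\gamma n$. Let $U$ be the set of unit vectors in $C$, and relabel the second batch as $b_1,\dots,b_{r_2}$. With $f(t)=\min\{t_-,1\}$, set

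$$\Xi=\sup_{v\in U}\sum_{\mu\le r_2}\big(\mathbb Ef(\langle b_\mu,v\rangle)-f(\langle b_\mu,v\rangle)\big).$$

For a unit vector $v$, the variable $\langle b_\mu,v\rangle$ is symmetric, with variance one and fourth moment at most three. Since $\min\{|t|,1\}\ge t^2-t^4/4$, we get $\mathbb Ef(\langle b_\mu,v\rangle)\ge1/8$. A vector of $U$ that satisfies the entire batch therefore forces $\Xi\ge r_2/8$.

The function $f$ is 1-Lipschitz with $f(0)=0$, and the $b_\mu$ are symmetric. The symmetrization and contraction inequalities [5, Chapter 11] thus give the first step in

$$\mathbb E\Xi\le2\,\mathbb E\sup_{v\in U}\sum_\mu\langle b_\mu,v\rangle\le\sqrt{2\pi}\;\mathbb E\sup_{v\in U}\sum_\mu\langle g_\mu,v\rangle\le\sqrt{2\pi r_2\,\delta(C)}\le\frac{r_2}{16}.$$

Here the $g_\mu$ are independent standard Gaussian vectors with coordinate signs $b_\mu$. The second step is Jensen's inequality, using $\mathbb E[g_\mu\mid b_\mu]=\sqrt{2/\pi}\,b_\mu$. The third uses $\sup_{v\in U}\langle z,v\rangle\le\|\Pi_Cz\|$. The last uses $\delta(C)\le3r_2/10^4$.

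Changing one $b_\mu$ changes $\Xi$ by at most one. The bounded differences inequality [5, Chapter 6] gives

$$\mathbb P\{\Xi\ge r_2/8\}\le\exp\{-2(r_2/16)^2/r_2\}=e^{-r_2/128}.$$

Both failure probabilities are exponentially small in $n$, uniformly in $K$. □

# Part III. Scope and sources

## 8 What has been removed, and what remains open

The proof in [1] shows that every one-neuron cone is narrow, selects a regularized center in each, and proves that the centers cannot be rescaled to a nearly symmetric matrix. It requires Gaussian min–max comparison, several replacement arguments, coercivity and singular-value estimates, projector regularity, a response analysis of the centers, and kernel sampling.

Two features of the present argument make those steps unnecessary. The certificate is fixed before the last memories are revealed, so it suffices to understand one typical vector of $C_i$, which Lemma 3.1 describes explicitly. Also, (2) is used only to find one neuron with a nonpositive term. Row normalizations never enter, and dependence between neurons is handled by a union bound.

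The block sizes and the quadratic weights $\sigma_j$ were chosen for ease of calculation. The argument does not decide whether $\alpha_-\le1.9$, and it does not establish a sharp threshold.

## 9 Earlier work and attribution

The closest earlier work is [1]. It supplies the theorem being reproved. It also supplies the underlying insight that a feasible row depends nonlinearly on its own neuron's labels, and that this obstructs symmetry. The matrix $A$ is an explicit test for that nonlinearity.

The value two for a single neuron goes back to Cover [6] and Gardner [7]. Gardner, Gutfreund and Yekutieli [8] studied prescribed symmetry by a replica calculation for strongly diluted networks, which is revisited in [9]. Those calculations do not cover the fully connected model. The manuscript [1] also reports a 1990 claim by Nardulli and Pasquariello that the symmetric model obeys Gardner's formula. That derivation has not been examined here. If read as asserting $\alpha_-=2$ for (1), the claim is incompatible with Theorem 1.1.

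Statistical dimension and the facts in (11) are taken from Amelunxen, Lotz, McCoy and Tropp [3] and McCoy and Tropp [4]. The correspondence between signs and tight sets in Lemma 3.1 is a probabilistic use of a classical idea. It appears in the partition theorem of Samelson, Thrall and Wesler [10], and it is closely related to the projection formulas for hyperplane arrangements in [11, 12]. The count of sign vectors in a subspace is usually credited to Odlyzko [13].

Proposition 5.2 is a half-space form of Gordon's escape phenomenon [14], whose universality for sign matrices was proved by Oymak and Tropp [15]. Its statement should not be regarded as new. The direct proof is included so that Theorem 1.1 does not rest on that theory. Adding constraints one at a time follows the spirit of Mézard's cavity computation [16], and the treatment of the second batch is Mendelson's small-ball method [17].

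## References

[1] *Toward a capacity upper bound of 1.9: A self-contained improvement to $\alpha_-\le2-10^{-29}$*. Research manuscript.

[2] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[3] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. *Living on the edge: phase transitions in convex programs with random data*. Information and Inference 3 (2014). arXiv:1303.6672.

[4] M. B. McCoy and J. A. Tropp. *From Steiner formulas for cones to concentration of intrinsic volumes*. Discrete Comput. Geom. 51 (2014). arXiv:1308.5265.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] T. M. Cover. *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*. IEEE Trans. Electron. Comput. EC-14 (1965).

[7] E. Gardner. *The space of interactions in neural network models*. J. Phys. A 21 (1988).

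[8] E. Gardner, H. Gutfreund, and I. Yekutieli. *The phase space of interactions in neural networks with definite symmetry*. J. Phys. A 22 (1989), 1995–2008.

[9] F. Aguirre-López, M. Pastore, and S. Franz. *Satisfiability transition in asymmetric neural networks*. J. Phys. A 55 (2022), 305001. arXiv:2204.03577.

[10] H. Samelson, R. M. Thrall, and O. Wesler. *A partition theorem for Euclidean $n$-space*. Proc. Amer. Math. Soc. 9 (1958).

[11] C. J. Klivans and E. Swartz. *Projection volumes of hyperplane arrangements*. Discrete Comput. Geom. 46 (2011).

[12] Z. Kabluchko. *An identity for the coefficients of characteristic polynomials of hyperplane arrangements*. Discrete Comput. Geom. 70 (2023).

[13] A. M. Odlyzko. *On subspaces spanned by random selections of $\pm1$ vectors*. J. Combin. Theory Ser. A 47 (1988).

[14] Y. Gordon. *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*. In Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988.

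[15] S. Oymak and J. A. Tropp. *Universality laws for randomized dimension reduction, with applications*. Information and Inference 7 (2018), 337–446. arXiv:1511.09433.

[16] M. Mézard. *The space of interactions in neural networks: Gardner's computation with the cavity method*. J. Phys. A 22 (1989), 2181–2190.

[17] S. Mendelson. *Learning without concentration*. J. ACM 62 (2015).
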